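# Optimal Dynamic Programming for Ancestor Relations and All Features of Marginal Causal Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian averaging over directed acyclic graphs attaches probabilities to causal claims. With an order-modular prior on $n$ nodes, known exact algorithms take about $2^n$ steps for an arc and $3^n$ steps for an ancestor relation. We determine the cost of dynamic programming for every feature of the causal graph that remains on a fixed set of nodes when the other nodes are marginalized. Such features include combinations of ancestor relations, confounding, and d-separation. For each nonconstant feature $f$ we define an explicit integer $b(f)$ and compute the posterior probability of $f$ with $O(n\,b(f)^n)$ operations. We then prove, without any complexity assumption, that every linear recurrence over node subsets needs $\Omega(b(f)^n)$ table entries, even for bounded indegree and BDeu scores of binary data. The base is $3$ for an ancestor relation, $4$ for confounding, and $2^r+1$ for $r$ ancestor relations with distinct endpoints. For a single ancestor relation, we also show that any algorithm running in time $O((3-\varepsilon)^n)$ would refute the orthogonal vectors conjecture.

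## 1 Introduction

Observational data seldom single out one directed acyclic graph (DAG). A Bayesian analyst therefore averages over all DAGs and reports the posterior probabilities of structural features [7]. The cost of doing so exactly depends on the feature. For arcs and other modular features, Koivisto and Sood [12] gave an algorithm that runs in time $2^n n^{O(1)}$ under an order-modular prior.

Many causal questions are not modular. Does $s$ influence $t$? Do they have a common cause? Does $z$ separate them? Each of these questions names only a few nodes, but its answer depends on paths through all the others. The answer can be read from the *marginal graph*, or latent projection [6, 17], which describes the named nodes as they appear when the rest are unobserved.

Parviainen and Koivisto [15] solved the first such case. They compute the posterior probability that $s$ is an ancestor of $t$ in time $O(n3^n)$ by recording which of the nodes processed so far descend from $s$. For the related class of modular priors, Chen et al. [4] treat ancestor relations with base $5$ and discuss paths through a prescribed node, and Pensar et al. [16] reach base $3$ for ancestor relations. He et al. [8] point to the lack of exact algorithms for combined path features and turn to sampling.

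Two questions remain. How far does exact averaging extend, and is the jump from $2^n$ to $3^n$ necessary? The second is not a formality: the $3^n$ bound for summing over DAGs with modular priors was broken by Koivisto and Röyskö [11].

We address both questions for order-modular priors. We (a) give an exact algorithm for every feature $f$ of the marginal graph, with an explicit base $b(f)$, and (b) prove that its table size is optimal up to a constant factor among all linear recurrences over node subsets. The lower bound allows subtraction and arbitrary preprocessing of the data. For ancestor relations it holds with the score, parent set prior, and indegree bound used in the simulations of [15]. We also (c) prove a conditional lower bound with base $3$ for ancestor relations that applies to algorithms of any kind.

Three ideas are borrowed. Bounding the size of a linear recurrence by a matrix rank is classical [3, 14]. Isolating the hardest term of a linear combination follows the complexity monotonicity principle of Curticapean et al. [5]. Reduction (c) is in the spirit of hardness results for intersecting automata [10].

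Section 2 defines $b(f)$ and presents the algorithm. Section 3 proves the lower bounds, and Section 4 discusses their scope.

## 2 Bayesian Discovery of Marginal Features

We use the model of [12, 15]. Let $N$ be a set of $n$ nodes with complete data $D$. For a DAG $A$ and a linear order $L$ on $N$, let $A_v$ and $L_v$ be the parents and the predecessors of $v$. We write $A\subseteq L$ if $A_v\subseteq L_v$ for all $v$. Such a pair has prior probability proportional to $\prod_v\rho_v(L_v)q_v(A_v)$. Define the *weights* and their zeta transforms by
$$\beta_v(X)=q_v(X)\,p(D_v\mid D_X,X),\qquad \hat\beta_v(U)=\sum_{X\subseteq U}\beta_v(X).$$
The bracket $[\,\cdot\,]$ equals $1$ if the enclosed statement holds and $0$ otherwise.

Fix a set $K\subseteq N$ of $k$ *terminals*, where $k$ is a constant. The *reach* $R(v)$ of a node $v$ is the set of terminals to which $v$ has a directed path of positive length with no terminal in its interior. The *marginal graph* of $A$ is the pair $M(A)=(H,\Delta)$, where

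- $H$ is the DAG on $K$ in which the children of $s$ are $H(s)=R(s)$;
- $\Delta$ consists of the subsets of $K$ that have at most one element or are contained in $R(v)$ for some $v\notin K$.

Thus $\Delta$ records common causes outside $K$. Its maximal members are called *facets*. The pair is the mDAG of Evans [6], and it determines all ancestor relations and d-separations among the terminals.

A *feature* is a $0$–$1$-valued function $f$ of the marginal graph. Its posterior probability is $Z_f/Z_1$, where
$$Z_f=\sum_L W(L)\prod_v\rho_v(L_v),\qquad W(L)=\sum_{A\subseteq L}f(M(A))\prod_v\beta_v(A_v).$$
The denominator and all the transforms $\hat\beta_v$ can be computed with $O(n^22^n)$ operations [12].

For a linear order $\pi$ on $K$, let $\mathcal G_\pi$ be the set of pairs $(H,\Delta)$ in which $H\subseteq\pi$ and $\Delta\subseteq 2^K$ is closed under subsets and contains all singletons. Componentwise inclusion $\le$ makes $\mathcal G_\pi$ a lattice, whose join $\vee$ and meet $\wedge$ are union and intersection. By Möbius inversion there are unique integers $c_\pi(Q)$ such that
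$$f(G)=\sum_{Q\in\mathcal G_\pi}c_\pi(Q)\,[G\le Q]\qquad\text{for all }G\in\mathcal G_\pi. \tag{1}$$

Let $Q=(H,\Delta)\in\mathcal G_\pi$. Let $E$ be a prefix of $\pi$, possibly empty, and put $F=K\setminus E$. The *bounds available at* $E$ are the facets of $\Delta$ and the sets $H(s)$ with $s\in E$. A *label* is a set
$$F\cap B_1\cap\dots\cap B_j, \tag{2}$$
where the $B_i$ are available bounds and at least one of them is a facet. Intuitively, a label lists the later terminals that a node is still allowed to reach. Let $\Lambda(Q,E)$ be the family of labels; it is closed under intersection. The *base* of $f$ is
$$b(f)=1+\max\bigl\{\,|\Lambda(Q,E)| : \pi \text{ an order on } K,\ c_\pi(Q)\ne0,\ E\text{ a prefix of }\pi\,\bigr\}.$$
It is obtained by a finite computation that does not involve $n$.

**Table 1.** Bases of some features. Here $s\rightsquigarrow t$ means that $s$ is an ancestor of $t$.

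| Feature | $b(f)$ |
|---|---|
| $s\rightsquigarrow t$, or any nonconstant combination of ancestor relations on three nodes | $3$ |
| $s_1\rightsquigarrow t_1,\dots,s_r\rightsquigarrow t_r$ all hold, with $2r$ distinct endpoints | $2^r+1$ |
| $K\in\Delta$, for $k\ge2$ (for $k=2$: the two nodes are confounded) | $2^k$ |
| The $k\ge2$ terminals are pairwise d-separated by the empty set | $k+2$ |
| $s$ and $t$ are d-separated by $z$ | $5$ |

**Lemma 1.** *Every nonconstant feature satisfies $3\le b(f)\le 2^k$, and the values in Table 1 are correct.*

*Proof.* All the lattices $\mathcal G_\pi$ have the same least element, so $f$ is nonconstant on one of them. Hence $c_\pi(Q)\neq0$ for some $Q=(H,\Delta)$ other than the greatest element. If $\Delta$ has two facets, they are distinct labels at $E=\emptyset$. Otherwise $K$ is the only facet and $H$ misses a pair $st$ of $\pi$. The prefix ending in $s$ then has the distinct labels $F$ and $F\cap H(s)$. Thus $b(f)\ge3$. For the upper bound, note that if $K$ is a label, then it is the only label.

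If $f$ depends on $H$ alone, uniqueness in (1) shows that only terms with $\Delta=2^K$ occur. These have at most $2^{\min(|E|,|F|)}$ labels, which gives the first row and the upper bound in the second. For the lower bound in the second row, let $\pi$ begin with $E=\{s_1,\dots,s_r\}$. On graphs with $H\subseteq E\times F$ we have $f=\prod_i(1-[s_it_i\notin H])$. Comparing its expansion with (1), we find a term $Q$ with a nonzero coefficient and $H(s_i)\cap F=F\setminus\{t_i\}$ for all $i$. Every subset of $F$ is then a label.

In the third row, $f=1-[G\le Q]$, where the facets of $Q$ are the sets of size $k-1$. At $E=\emptyset$ every proper subset of $K$ is a label. In the fourth row the only term is the least graph, whose labels are singletons or empty; all $k+1$ of them occur at $E=\emptyset$.

In the last row, separation holds exactly when $s$ and $t$ are nonadjacent and at most one of them is joined to $z$ by an edge into $z$. Here a pair in $\Delta$ counts as a bidirected edge. Hence $f=[G\le Q_1]+[G\le Q_2]-[G\le Q_1\wedge Q_2]$, where $Q_1$ has facets $\{s,z\},\{t\}$ and $Q_2$ has facets $\{t,z\},\{s\}$. At $E=\emptyset$ the three terms have $3$, $3$, and $4$ labels. At other prefixes $|F|\le2$, so there are at most $4$ labels. □

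### 2.1 Computation

By (1), it suffices to fix $\pi$ and $Q=(H,\Delta)$ and to sum over the pairs $A\subseteq L$ such that $L$ agrees with $\pi$ and $M(A)\le Q$. The difficulty is that the reach of a node depends on later nodes. We guess a label for the node when it is processed and let the wrong guesses cancel.

Fix $L$ agreeing with $\pi$. For $v\notin K$, put $\Lambda_v=\Lambda(Q,K\cap L_v)$, and let $\mu_v$ be the Möbius function of $\Lambda_v$ ordered by inclusion. A *labelling* assigns to each $v\notin K$ two labels $O_v\subseteq I_v$ from $\Lambda_v$. For a terminal $t$ we always set $I_t=\{t\}$ and $O_t=H(t)$. The labelling has *value* $\prod_{v\notin K}\mu_v(O_v,I_v)$. It is *compatible* with $A$ if $I_v\subseteq O_u$ for every arc $uv$ of $A$.

**Lemma 2.** *For every $A\subseteq L$, the values of the labellings compatible with $A$ sum to $[M(A)\le Q]$.*

*Proof.* Fix all the sets $I_v$, and let $X_u$ be the union of $I_v$ over the children $v$ of $u$. Compatibility says that $X_u\subseteq O_u$ for all $u$. For $u\notin K$, summing over $O_u$ gives
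$$\sum_{O\in\Lambda_u:\ X_u\subseteq O\subseteq I_u}\mu_u(O,I_u)=[\,I_u\text{ is the least member of }\Lambda_u\text{ containing }X_u\,],$$
because $\Lambda_u$ is closed under intersection. These conditions determine the sets $I_u$ one at a time, going backwards along $L$. So the total is $1$ if all the least members exist and $X_s\subseteq H(s)$ for every terminal $s$. Otherwise it is $0$.

Suppose the total is $1$. The set $R(u)$ consists of the terminal children of $u$ and the reaches of its other children. Backward induction therefore gives $R(u)\subseteq X_u$ for all $u$. Hence $R(s)\subseteq H(s)$ for $s\in K$, and $R(u)\subseteq I_u\in\Delta$ for $u\notin K$. That is, $M(A)\le Q$.

Conversely, suppose $M(A)\le Q$. We show by backward induction that $I_u$ exists for each $u\notin K$ and lies in every bound $B\supseteq R(u)$ available at $K\cap L_u$. Such a $B$ contains the terminal children of $u$. For any other child $v$, it contains $R(v)$ and is still available, so it contains $I_v$. Thus $X_u\subseteq B\setminus L_u$. Some facet $C$ is such a bound, so the label $C\setminus L_u$ contains $X_u$, and $I_u$ exists. Since $(B\cap C)\setminus L_u$ is also a label containing $X_u$, we have $I_u\subseteq B$.

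Finally, let $s$ be a terminal. The bound $H(s)$ contains $R(s)$ and is available at every later node, so the same argument gives $X_s\subseteq H(s)$. □

Compatibility restricts each parent set separately, and this leads to a recurrence.

**Theorem 1.** *For every nonconstant feature $f$, the posterior probability of $f$ can be computed from $\rho$ and $\beta$ with $O(n\,b(f)^n)$ arithmetic operations and $O(b(f)^n)$ table entries.*

*Proof.* Fix $\pi$ and $Q$ with $c_\pi(Q)\ne0$. Insert Lemma 2 and sum over the parent sets first. The term of $Z_f$ that belongs to $(\pi,Q)$ becomes $c_\pi(Q)$ times
$$\sum_{L\supseteq\pi}\ \sum_{\text{labellings}}\ \prod_{v\in N}\rho_v(L_v)\,\mu_v(O_v,I_v)\,\hat\beta_v\bigl(\{u\in L_v: I_v\subseteq O_u\}\bigr), \tag{3}$$
where $\mu_v=1$ for terminals. Since $I_v$ is disjoint from $L_v$, the factor of $v$ depends on the earlier labels only through the sets $O_u\setminus L_v$.

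We keep one entry $g(S,o)$ for each $S\subseteq N$ such that $K\cap S$ is a prefix of $\pi$ and each map $o:S\setminus K\to\Lambda(Q,K\cap S)$. The entry is the sum of the products of the first $|S|$ factors in (3), taken over the orders and labellings of $S$ with $O_u\setminus S=o(u)$ for all $u\in S\setminus K$. By (2), the sets $O_u\setminus S$ do belong to $\Lambda(Q,K\cap S)$.

The entry for $S=\emptyset$ is $1$. From $(S,o)$ we append either a new nonterminal $v$, with any choice of $O_v\subseteq I_v$, or the next terminal $v$ of $\pi$. We multiply $g(S,o)$ by the factor of $v$ and add the product to the resulting entry for $S\cup\{v\}$. In the first case $o$ is extended by $o(v)=O_v$. In the second case $v$ is deleted from all stored labels. The single entry for $S=N$ equals (3).

There are at most $\sum_S(b(f)-1)^{|S|}=b(f)^n$ entries, each with $O(n)$ extensions, and the number of pairs $(\pi,Q)$ is constant. Since $b(f)\ge 3$, the cost of $Z_1$ and of the transforms is absorbed. □

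For $s\rightsquigarrow t$, the nodes between $s$ and $t$ have the two labels $\{t\}$ and $\emptyset$. If $U\subseteq S$ is the set of nodes with label $\{t\}$, these two choices of $O_v$ receive the factors $\hat\beta_v(U)$ and $\hat\beta_v(S)-\hat\beta_v(U)$. This is the recurrence of Parviainen and Koivisto [15].

## 3 Lower Bounds

One might hope to shrink the tables by merging entries, changing basis, or exploiting a small indegree bound. The following model permits all of these.

Fix $f$, $n$, and $\beta$. A *subset recurrence* consists of dimensions $r_S$ for $S\subseteq N$, a start vector $g(\emptyset)$, real matrices $T_{S,v}$, and a linear form on $\mathbb R^{r_N}$. It defines vectors $g(S)\in\mathbb R^{r_S}$ by
$$g(S)=\sum_{v\in S}\rho_v(S\setminus\{v\})\;T_{S,v}\;g(S\setminus\{v\}),$$
and the form must map $g(N)$ to $Z_f$ for every nonnegative $\rho$. Its *size* is $\sum_S r_S$.

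All the components may depend on $\beta$ in any way, and nothing is charged for finding or applying the matrices. They may not depend on $\rho$; this prevents the recurrence from simply storing the answer. The recurrences of [12, 15] and of Theorem 1 have this form.

**Theorem 2.** *For every nonconstant feature $f$ there is a constant $d_0$, with $d_0=6$ for $s\rightsquigarrow t$, such that the following holds for each fixed $d\ge d_0$. Every subset recurrence for $f$ has size $\Omega(b(f)^n)$*

1. *for Lebesgue-almost all nonnegative weights $\beta$ supported on parent sets of size at most $d$; and*
2. *for the weights given by some binary data set with $n^{O(1)}$ samples, the BDeu score with equivalent sample size $1$, and the uniform prior over parent sets of size at most $d$.*

We prove part 1 in Section 3.1 and part 2 in Section 3.2. Section 3.3 treats algorithms outside the model.

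### 3.1 Generic Weights

For $S\subseteq N$, let $W_S$ be the matrix whose rows are the orders of $S$ and whose columns are the orders of $N\setminus S$. Its entry is $W(L)$, where $L$ is the row order followed by the column order.

**Lemma 3.** *Every subset recurrence satisfies $r_S\ge\operatorname{rank}W_S$.*

*Proof.* Given $L$, take $\rho_v(U)=[U=L_v]$. Then $Z_f=W(L)$, and the recurrence computes it by multiplying the matrices along $L$. If $S$ is a prefix of $L$, this product splits into a vector in $\mathbb R^{r_S}$ that depends only on the order of $S$ and a linear form that depends only on the order of $N\setminus S$. □

From now on, write $b=b(f)$. Fix $\pi$, $Q=(H,\Delta)$, and $E$ that attain the maximum in its definition. Put $F=K\setminus E$ and $\Lambda=\Lambda(Q,E)$, so that $|\Lambda|=b-1\ge2$ and $F\neq\emptyset$. Call $S$ *typical* if $S\cap K=E$ and $|S|$ is within $\delta n$ of $(1-1/b)n$, where $\delta>0$ is a sufficiently small constant. By the law of large numbers for the binomial distribution,
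$$\sum_{S\text{ typical}}(b-1)^{|S|}=\Omega(b^n). \tag{4}$$

**Lemma 4.** *There is a constant $d_0$ such that, for large $n$ and every typical $S$, some $0$–$1$ weights supported on parent sets of size at most $d_0$ give $\operatorname{rank}W_S=\Omega((b-1)^{|S|})$. For $s\rightsquigarrow t$ one can take $d_0=6$.*

*Proof.* We arrange that the order of $S$ writes a label on almost every node of $S$, and that the order of $N\setminus S$ can test these labels.

*The weights.* We list the *permitted* parent sets of each node. These get weight $1$ and all others get weight $0$. A *root* is permitted only the empty set. A *switch* is a pair of roots reserved for the stated purpose, and distinct switches are disjoint. Put $\gamma=|F|(b-1)+1$. The construction has a parameter $G=(H',\Delta')\in\mathcal G_\pi$ with $G\ge Q$.

- There is a root $u_X$ for each nonempty $X\subseteq K$.
- The *main nodes* come in groups of $\gamma+1$. For each $\sigma\in\Lambda$, reserve a switch and fix a representation (2). Let $J_\sigma$ consist of the roots $u_C$ for the facets $C$ in that representation and the terminals $s$ for the sets $H(s)$ in it. For each $\sigma$, every main node is permitted $J_\sigma$ together with the switch of $\sigma$. A main node that takes this parent set *has label* $\sigma$.
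- Each group has a *$t$-reader* for every $t\in F$. For each $t\in F$ and $Y\subseteq\{1,\dots,\gamma+1\}$, reserve a switch. Every $t$-reader is permitted this switch together with the members of its group numbered by $Y$.
- The $t$-readers are split into as few batches of size at most $\gamma$ as possible, and each batch has a *$t$-collector*. Its only parent set consists of the batch, the previous $t$-collector if there is one, and a switch. The $t$-collectors use two reserved switches alternately.
- A terminal $t$ has one parent set. It consists of the parents of $t$ in $H'$, the roots $u_X$ with $t\in X\in\Delta'$, a switch reserved for $t$, and, if $t\in F$, the last $t$-collector.

The readers, their switches, the collectors, and $F$ are placed outside $S$. Everything else is placed in $S$, with as many groups as fit, so there are $|S|-O(1)$ main nodes. At most $|F||S|/\gamma+O(1)$ nodes are needed outside $S$. Since $|F|/\gamma<1/(b-1)$, there is room for them when $\delta$ is small. Unused nodes are roots.

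All permitted sets have bounded size. For $s\rightsquigarrow t$ we have $Q=(\emptyset,2^K)$, $E=\{s\}$, and $\gamma=3$, and each permitted set has at most six members.

*The orders.* We keep only some rows and columns. A row begins with the roots in $S$ other than the label switches, followed by $E$ in the order $\pi$. Then come the label switches in a fixed sequence, and each main node is inserted after any one of them. A column lists, for each $t\in F$, the switches of the $t$-readers in a fixed sequence, and each $t$-reader is inserted after any one of them. Then come the collectors in sequence, $F$ in the order $\pi$, and the unused nodes. Nodes inserted at the same place are ordered in a fixed way.

In these orders, a main node or reader inserted after its $i$th switch can take exactly its first $i$ permitted sets. Every other node can take its unique permitted set. Let $W^G$ be the resulting submatrix of $W_S$.

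*Isolating $Q$.* Fix a choice of parent sets for the main nodes and readers, and let $A^G$ be the resulting DAG. It differs from $A^Q$ only by arcs between terminals and by arcs to terminals from the otherwise childless roots $u_X$ with $X\in\Delta'\setminus\Delta$. Hence $M(A^G)=M(A^Q)\vee G$, and (1) gives
$$f(M(A^G))=\sum_{Q'\ge G}c_\pi(Q')\,[M(A^Q)\le Q'].$$
With $\mu$ the Möbius function of $\mathcal G_\pi$, it follows that
$$\sum_{G\ge Q}\mu(Q,G)\,W^G=c_\pi(Q)\,V, \tag{5}$$
where an entry of $V$ counts the choices that are possible in the given order and satisfy $M(A^Q)\le Q$.

*The rank of $V$.* In $A^Q$, the reach of a main node $x$ is the set of $t\in F$ whose reader has $x$ as a parent. We claim that $M(A^Q)\le Q$ if and only if $R(x)$ is contained in the label of $x$ for every main node $x$.

For a facet $C$, the reach of $u_C$ is the union of $C$ and the reaches of its main children. By maximality of $C$, it lies in $\Delta$ exactly when those reaches lie in $C$. Likewise, for $s\in E$, we have $R(s)\subseteq H(s)$ exactly when the reaches of its main children lie in $H(s)$. By the choice of $J_\sigma$, these requirements together are the claimed condition. When it holds, the reaches of the main nodes and label switches lie in labels, and hence in $\Delta$. The remaining nodes impose no condition: $R(t)=H(t)$ for $t\in F$, any other $u_X$ has reach $X\in\Delta$ or $\emptyset$, and all the rest reach at most one terminal. This proves the claim.

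The choices of the readers correspond bijectively to the choices of a set $R(x)\subseteq F$ for each main node $x$. Consequently $V=P\,\Gamma\,P'$, where $\Gamma$ is the Kronecker power, with one factor per main node, of the matrix
$$\bigl([X\subseteq\sigma]\bigr)_{\sigma\in\Lambda,\ X\subseteq F}.$$
The matrices $P$ and $P'$ record which choices are possible in which orders. They are Kronecker products of triangular matrices with unit diagonal, so they are invertible. The displayed matrix has rank $b-1$, because its columns $X\in\Lambda$, ordered by size, form a triangular matrix with unit diagonal.

Thus $\operatorname{rank}V=(b-1)^{|S|-O(1)}$. The sum in (5) has a constant number of terms and $c_\pi(Q)\neq 0$, so some $W^G$ has rank $\Omega((b-1)^{|S|})$. □

*Proof of Theorem 2, part 1.* For each typical $S$, Lemma 4 provides a minor of $W_S$ of order $\Omega((b-1)^{|S|})$ that is a nonzero polynomial in the weights. For almost all weights, none of these finitely many polynomials vanishes. Lemma 3 and (4) complete the proof. □

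### 3.2 Weights That Come from Data

BDeu weights are not generic, since Markov equivalent DAGs have equal scores. Code the binary values as $\pm1$, and let $m_X(y)$ be the number of samples that show the pattern $y$ on $X$. With equivalent sample size $1$, the local score [9] is $\Phi(X\cup\{v\})/\Phi(X)$, where
$$\Phi(X)=\prod_{y\in\{\pm1\}^X}\frac{\Gamma\bigl(2^{-|X|}+m_X(y)\bigr)}{\Gamma\bigl(2^{-|X|}\bigr)}$$
and $\Gamma$ now denotes the gamma function. The uniform parent set prior contributes only a constant factor.

We therefore introduce an indeterminate $\xi_X$ for each nonempty $X$ with $|X|\le d+1$, put $\xi_\emptyset=1$, and consider the weights $\beta_v(X)=\xi_{X\cup\{v\}}/\xi_X$ for $|X|\le d$. Let $\mathbf W$ be the block diagonal matrix formed by all the $W_S$.

**Lemma 5.** *Over the field of rational functions in the $\xi_X$, the matrix $\mathbf W$ has rank $\Omega(b^n)$.*

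*Proof.* Fix a typical $S$ and its weights from Lemma 4. Colour the nodes that are not roots: one colour for the main nodes, one for the readers, two alternating colours for the collectors, and a separate colour for each terminal. Each switch then serves nodes of a single colour. A permitted parent set of a coloured node $v$ contains exactly one switch and no node of the colour of $v$.

Call $X\cup\{v\}$ a *family* if $v$ is coloured and $X$ is permitted for $v$. Call a set *matched* if it contains exactly two switch nodes, these form a switch, and it contains a node of the colour served by that switch. Every family is matched. Define
$$\psi(X)=\begin{cases}0&\text{if $X$ is a family or has at most one switch node,}\\ 1&\text{if $X$ is matched but is not a family,}\\ 3&\text{otherwise,}\end{cases}$$
and substitute $\xi_X=\eta^{\,2|X|-2+\psi(X)}$ for $X\neq\emptyset$, with a new indeterminate $\eta$. Then $\beta_v(\emptyset)=1$, and for $X\ne\emptyset$ the exponent of $\eta$ in $\beta_v(X)$ is $2+\psi(X\cup\{v\})-\psi(X)$.

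If $v$ is a root, then $\psi(X)=3$ implies $\psi(X\cup\{v\})=3$. So the exponent is positive for every nonempty $X$.

If $v$ is coloured, the exponent is at least $-1$, with equality exactly when $\psi(X)=3$ and $X\cup\{v\}$ is a family. This holds when $X$ is permitted for $v$. Conversely, suppose it holds, and let $X\cup\{v\}$ be a family of $v'$. The set $X$ contains the switch of that family but is not matched. So $v'\notin X$, which means that $v'=v$ and $X$ is permitted for $v$.

Let $n_1$ be the number of coloured nodes. We have shown that $\eta^{n_1}W_S$ is a polynomial matrix whose value at $\eta=0$ is the matrix $W_S$ for the weights of Lemma 4. The large minor from that lemma is therefore nonzero as a function of the $\xi_X$. Summing over typical $S$ and using (4) proves the claim. □

*Proof of Theorem 2, part 2.* We build data in which the values $\Phi(X)$ can be varied one after another, using a standard construction for limited independence [2].

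Choose vectors $h_v\in\mathbb F_2^\lambda$, for $v\in N$, of which any $2d+2$ are linearly independent. Vandermonde vectors over a field of characteristic two achieve this with $\lambda=(2d+2)\lceil\log_2 n\rceil$. The sums $h_X=\sum_{v\in X}h_v$ are then distinct for all sets $X$ of size at most $d+1$. Let $\tau$ be the number of nonempty such sets.

Each $z\in\mathbb F_2^\lambda$ defines a sample in which $v$ has the value $(-1)^{\langle z,h_v\rangle}$. Let $D_X^+$ and $D_X^-$ consist of the samples with $\langle z,h_X\rangle=0$ and $1$, respectively. For nonempty $Y$ with $|Y|\le d+1$, the product of the values on $Y$, summed over $D_X^\pm$, is $\pm2^{\lambda-1}$ if $Y=X$ and $0$ otherwise.

Put $\ell=4n\tau$. Given integers $a_X\in[-\ell,\ell]$, take $\ell+a_X$ copies of $D_X^+$ and $\ell-a_X$ copies of $D_X^-$ for each of the $\tau$ sets $X$. The number of samples is $m=2^\lambda\ell\tau=n^{O(1)}$, whatever the $a_X$ are. Fourier inversion gives
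$$m_X(y)=2^{-|X|}\Bigl(m+2^\lambda\sum_{\emptyset\ne Y\subseteq X}a_Y\prod_{v\in Y}y_v\Bigr).$$
So $\Phi(X)$ depends only on the $a_Y$ with $Y\subseteq X$. It is a strictly log-convex function of $a_X$, because the gamma function is strictly log-convex. With the other parameters fixed, it thus takes more than $\ell$ distinct values as $a_X$ varies.

We now choose the $a_X$ in order of nondecreasing $|X|$, each time substituting $\xi_X=\Phi(X)/\Phi(\emptyset)$ in $\mathbf W$. Suppose the rank before a step is $r$, and select a nonsingular $r\times r$ submatrix. After its entries are multiplied by $\xi_X^n$, its determinant is a nonzero polynomial in $\xi_X$ of degree at most $2nr$, over the field of the remaining indeterminates. A value at which this submatrix loses rank $j$ is a root of multiplicity at least $j$. So one of the available values loses rank at most $2nr/\ell=r/(2\tau)$.

After all $\tau$ steps, at least the fraction $(1-1/(2\tau))^\tau\ge1/2$ of the rank remains. Lemmas 3 and 5 complete the proof. □

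### 3.3 Arbitrary Algorithms

In the *orthogonal vectors* problem we are given two lists of $P$ vectors with entries $0$ and $1$. We must decide whether some vector in the first list has inner product zero with some vector in the second. The orthogonal vectors conjecture states that there is no $\varepsilon>0$ such that, for every constant $c$, the problem in dimension $c\log P$ can be solved in randomized time $O(P^{2-\varepsilon})$; see [1, 18].

The conjecture has often been derived from the strong exponential time hypothesis [18], which was recently reported to be false (see [13]). That derivation goes in one direction only, and we know of no refutation of the conjecture itself. We state our result as a reduction.

**Theorem 3.** *Let $0<\varepsilon\le1$. Suppose the posterior probability of $s\rightsquigarrow t$ can be computed exactly in time $(3-\varepsilon)^n n^{O(1)}$ when $\rho\equiv1$ and the weights are given as tables of positive integers with $O(n\log n)$ bits. Then the orthogonal vectors problem in any dimension $o(\log P\log\log P)$ can be solved in expected time $O(P^{2-\varepsilon/3})$.*

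*Proof.* At any point of the order, the set $S$ of earlier nodes will name one vector, and the set $U\subseteq S$ of nondescendants of $s$ will name another. No single node can inspect both sets. We pass the information between them through the order of $o(n)$ extra nodes.

*Naming the pairs.* Put $j=\lfloor(\log_2P)/3\rfloor$, and let $N_0$ be a set of $3j$ nodes. Assign a uniformly random vector $h_x\in\mathbb F_2^{2j}$ to each $x\in N_0$. A given set of $2j$ nodes forms a basis with probability greater than $1/4$. So with probability at least $1/7$, at least $P_2=\lceil\binom{3j}{2j}/8\rceil$ such sets are bases. We check this in time $2^{3j}j^{O(1)}$ and repeat until it holds.

Put $P_1=4^j$, so that $P_1,P_2\le P$ and $P_1P_2=\Omega(27^j/j)$. Split the first list into parts of size $P_1$ and the second into parts of size $P_2$, and treat each pair of parts separately. Repeat vectors where needed to fill the index sets below. Index the first part by $\mathbb F_2^{2j}$, and for $U\subseteq N_0$ let $\alpha(U)$ be the vector with index $\sum_{x\in U}h_x$. Index the second part by the bases $S\subseteq N_0$, writing $\alpha'(S)$. Every pair of vectors is then $(\alpha(U),\alpha'(S))$ for some basis $S$ and some $U\subseteq S$.

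*Encoding a vector by an order.* Let $p\ge5$ be the least prime for which $\lfloor p/4\rfloor\lfloor\log_2p\rfloor$ is at least the dimension. Then $p=o(j)$. Pad each vector with zeros and cut it into $B=\lfloor p/4\rfloor$ pieces of $\lfloor\log_2p\rfloor$ bits, read as elements of $\mathbb Z_p$.

For every vector $\alpha$ there is an order $L^\alpha$ of $\mathbb Z_p$ whose first $2i$ elements sum to the $i$th piece of $\alpha$, for all $1\le i\le B$. Indeed, each residue is the sum of each of $(p-1)/2$ disjoint pairs. Before step $i$ only $2(i-1)<(p-1)/2$ elements have been used, so a suitable pair can be chosen greedily.

*The weights.* The nodes are $s$, $t$, the set $N_0$, a set of *senders* identified with $\mathbb Z_p$, and *checkers* $c_0,\dots,c_{B+1}$. Thus $n=3j+o(j)$. The node $s$ is a root. A node of $N_0$ is permitted $\emptyset$ and $\{s\}$, and $t$ is permitted only $\mathbb Z_p$, each with weight $1$.

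Senders and checkers take their parents from $N_0\cup\mathbb Z_p$. We specify their zeta transforms as $0$–$1$ functions, and Möbius inversion then gives integer weights, possibly negative.

- For a sender $z$, we set $\hat\beta_z(X)=1$ exactly when $X\cap\mathbb Z_p$ is the set of predecessors of $z$ in $L^{\alpha(X\cap N_0)}$.
- For a checker $c_i$, we set $\hat\beta_{c_i}(X)=1$ exactly when $S=X\cap N_0$ is a basis and the following holds. If $i=0$, then $X$ contains no sender. If $i=B+1$, it contains all senders. Otherwise it contains exactly $2i$ senders, and their sum encodes a piece orthogonal to the $i$th piece of $\alpha'(S)$.

Let $T\subseteq N_0$ be the set of children of $s$. The node $s$ fails to be an ancestor of $t$ exactly when no sender has a parent in $T$. The total weight of this event is therefore
$$Z=\sum_{L:\ \mathbb Z_p\subseteq L_t}\ \ \sum_{T\subseteq N_0\setminus L_s}\ \ \prod_{z\in\mathbb Z_p}\hat\beta_z(L_z\setminus T)\ \prod_{i=0}^{B+1}\hat\beta_{c_i}(L_{c_i}),$$
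and each term is $0$ or $1$.

In a nonzero term, $c_0$ precedes all senders and $c_{B+1}$ follows them. Both have exactly $2j$ predecessors in $N_0$. So all senders and checkers are preceded by the same basis $S$. The senders then appear in the order $L^{\alpha(U)}$, where $U=S\setminus T$, and the checkers confirm piece by piece that $\alpha(U)$ is orthogonal to $\alpha'(S)$.

Conversely, let $(\alpha(U),\alpha'(S))$ be an orthogonal pair with $U\subseteq S$. Take $T=S\setminus U$. List $s$, then $S$, then the senders in the order $L^{\alpha(U)}$ with the checkers at their required places, and then the remaining nodes. This gives a nonzero term. Hence $Z>0$ if and only if an orthogonal pair exists.

*Positive weights and running time.* Put $m_0=2^nn!+1$, so that $0\le Z<m_0$. Replace each weight by the congruent integer in $\{1,\dots,m_0\}$. This preserves $Z$ modulo $m_0$. The tables and the normalizing constant $Z_1$ take time $2^nn^{O(1)}$ to compute. Multiplying $Z_1$ by one minus the posterior probability of $s\rightsquigarrow t$ and reducing modulo $m_0$ recovers $Z$.

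The total expected time is
$$\frac{P^2}{P_1P_2}\,(3-\varepsilon)^{3j+o(j)}=P^{\,2+\log_2(1-\varepsilon/3)+o(1)}=O\bigl(P^{2-\varepsilon/3}\bigr).\qquad\square$$

## 4 Discussion

Exact Bayesian averaging extends, in single-exponential time, to every feature of the marginal graph on a fixed number of nodes. For generic weights and a large enough constant indegree bound, the smallest subset recurrence for a feature $f$ has size $\Theta(b(f)^n)$, and every integer from $3$ upwards occurs as a base. The bases show which questions are cheap to combine. Any combination of ancestor relations on three nodes has the same base as a single relation, whereas two relations with distinct endpoints need base $5$. Confounding is more costly than ancestry, although it also concerns only two nodes.

In particular, the $3^n$ table of Parviainen and Koivisto [15] cannot in general be compressed by more than a constant factor, even for BDeu scores with at most six parents per node. Lowering the base for general weights by any other method would give a truly subquadratic algorithm for orthogonal vectors in all dimensions $o(\log P\log\log P)$.

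The lower bounds have limits. Theorem 2 is unconditional but applies only to subset recurrences. Theorem 3 applies to all algorithms, but it is conditional and uses unbounded indegree. Both concern exact values; estimates with small additive error can be obtained by sampling after $2^nn^{O(1)}$ preprocessing [8]. We leave open whether algorithms of another kind can beat $b(f)$ when $b(f)>3$, and what the corresponding bases are under modular priors.
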